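\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\ktwou}{$\mathbf{k^2U}$}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\title{Global Fixed-Priority Scheduling of Implicit-Deadline Sporadic Tasks on Large Multiprocessors:\\ The Best Utilization Bound Is Above $\sqrt2-1$ and Below $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned fixed-priority scheduling can schedule every implicit-deadline sporadic task system whose utilization is below half the capacity of $M$ identical processors. For global fixed-priority scheduling, the best published guarantee on large platforms is $38.2\%$. Rules that rank each task by its own parameters are asymptotically limited to $\sqrt2-1\approx41.42\%$, and it has been open whether a good priority assignment can reach $50\%$.

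In this paper, we show that neither $\sqrt2-1$ nor $1/2$ is the right value. For every sufficiently large $M$, we construct a task system with utilization below $M/2$ that can miss a deadline under \emph{every} priority order. On such platforms, global fixed-priority scheduling therefore has a strictly smaller utilization bound than partitioned fixed-priority scheduling. We also give a quadratic-time priority assignment that, for every $M$, schedules all systems with utilization at most $5M/12$. Its analysis shows that a weighted sum of the schedulability conditions of all candidates for the lowest priority is at least the integral of a square, so that some candidate always passes. The optimal bound lies between $5M/12$ and $0.4975M+2.5$. Its exact value remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A utilization bound tells a designer how much of a platform can be used without further timing analysis. For fixed-priority scheduling of implicit-deadline tasks on one processor, Liu and Layland \cite{LL73} found both the best priority order, rate-monotonic (RM), and its bound $\ln2$. On $M$ identical processors, no fixed-priority algorithm can guarantee more than $(M+1)/2$ \cite{ABJ01}. This limit of $50\%$ is reached by partitioned fixed-priority scheduling \cite{AJ03}. It is also reached by global scheduling when priorities are fixed per job \cite{Bar04}.

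The remaining case is global scheduling with priorities fixed per task. Let $U^*(M)$ be the best utilization bound that any priority assignment can have in this case, for implicit-deadline sporadic tasks. No analysis can guarantee more than $U^*(M)$, whatever the priority order and however precise the test. We study whether $U^*(M)$ reaches $M/2$, and whether the customary priority rules can reach $U^*(M)$. For large $M$, both answers are negative.

\noindent\textbf{Related Work.}
Global RM can fail at a vanishing fraction of the capacity \cite{DL78}. Giving the highest priorities to the tasks with large utilization repairs this, and leads to the bounds $M^2/(3M-2)$ by Andersson et al.\ \cite{ABJ01} and $(M+1)/3$ by Bertogna et al.\ \cite{BCL05}. Lundberg \cite{Lun02} argued for $37.48\%$, with a proof that is regarded as incomplete in \cite{Push}. Andersson \cite{And08} ordered the remaining tasks by slack and obtained $2/(3+\sqrt5)\approx38.2\%$. Pathan and Jonsson \cite{PJ11} refined this policy. Their bound is better than ours on small platforms, but it also tends to $38.2\%$. Andersson \cite{And10} conjectured that the slack-monotonic policy SM-US$(\sqrt2-1)$ attains $\sqrt2-1$. This is the limit shown by Andersson and Jonsson \cite{AJ03} for priorities given by a scale-invariant function of period and execution time. See \cite{Survey} for a survey.

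Global and partitioned fixed-priority scheduling are known to be incomparable on individual task systems \cite{LW82}. This does not separate their utilization bounds. To our knowledge, no system with utilization below $M/2$ was known to fail under every global priority order.

\noindent\textbf{Contributions.}
The following results are for preemptive scheduling of sequential, implicit-deadline sporadic tasks on identical processors.
\begin{enumerate}
\item \emph{Global fixed priorities cannot reach $50\%$ on large platforms.} We prove $U^*(M)\le0.4975M+2.5$ (Theorem~\ref{thm:upper}). The construction has three task types and uses sporadic releases. It has utilization below $M/2$ for $M=400$ and for all $M\ge1000$.
\item \emph{The bound $5M/12$ is achievable for every $M$}, by a priority assignment that takes $O(n^2)$ arithmetic operations for $n$ tasks (Theorem~\ref{thm:lower}). Its speed-up factor is at most $2.4$, compared with $2.618$ in \cite{And08}.
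\item \emph{Ranking tasks by their own parameters is not optimal.} For $M\ge169$, our bound exceeds that of every rule that orders two tasks by looking only at those two tasks (Corollary~\ref{cor:pairwise}). Appendix~A also gives a counterexample to the conjecture in \cite{And10}.
\end{enumerate}

\noindent\textbf{Comparison to \ktwou{}:}
Our starting point is the \ktwou{} framework of Chen, Huang and Liu \cite{k2U} and its companion $\mathbf{k^2Q}$ \cite{k2Q}. For a given task and priority order, \ktwou{} obtains a utilization-based test by moving the release times of the other tasks to their worst positions. These positions depend on the task under analysis, and a task set need not be in the worst position for all of its members at once. We exploit this by keeping the periods in the test and eliminating them only after summing over the candidates for the lowest priority.

We use three known techniques. The extension of the analysis window to the left is due to Baker \cite{Bak03}; see also \cite{Push}. The lowest-priority-first assignment is due to Audsley \cite{Aud01}, and was adapted to global scheduling by Davis and Burns \cite{DB11}. Bounding a sum over pairs by a positive semidefinite kernel is a standard device, as in Delsarte's method \cite{Del73}. The new ingredients are a test that averages two windows, and the inequality showing that some task always passes it.

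\section{Task and Scheduling Models}
\label{sec:model}

A system consists of $n$ independent sporadic tasks. Task $\tau_i=(C_i,T_i)$, with $0<C_i\le T_i$, releases jobs at least $T_i$ time units apart. Each job needs at most $C_i$ units of sequential execution and is due $T_i$ after its release. The \emph{utilization} of $\tau_i$ is $U_i=C_i/T_i$, and its \emph{slack} is $S_i=T_i-C_i$. Every schedule starts at some finite time, which may be negative.

A job is \emph{pending} from its release until its completion. The jobs of one task execute in release order. Under global fixed-priority scheduling, the tasks have distinct priorities. At every instant, the $M$ highest-priority tasks with a pending job execute, or all such tasks if there are fewer than $M$. Preemption and migration have no cost.

A task is \emph{schedulable} under a priority order if its jobs meet their deadlines for all legal releases and execution times. A system is schedulable if all its tasks are. Formally, $U^*(M)$ is the supremum of the values $U$ such that every system with $\sum_iU_i\le U$ is schedulable on $M$ processors under some priority order.

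An algorithm has \emph{speed-up factor} $\rho$ if, for every $M$, it schedules on $M$ processors of speed $\rho$ every system that is feasible on $M$ processors of speed $1$. In our model, a system is feasible at speed $1$ exactly when $\sum_iU_i\le M$; see, e.g., \cite{DPFair}.

\section{Analysis Flow}
\label{sec:flow}

Both bounds concern the task with the lowest priority.

For the guarantee, Sec.~\ref{sec:framework} gives a test for this task that does not depend on the order of the tasks above it. We then show that, among tasks of utilization at most $5/12$, at least one passes. Sec.~\ref{sec:assignment} uses this fact repeatedly to build a priority order from the bottom.

For the impossibility result, Sec.~\ref{sec:limit} gives a system in which every task fails at the lowest priority, however the others are ordered. That section can be read independently.

Throughout, $c=5/12$, so that $1/c=2.4$. A task is \emph{light} if $U_i\le c$ and \emph{heavy} otherwise. We write $r_i=S_i/7$. A light task then satisfies
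\[
T_i=7r_i+C_i,\qquad 0<C_i\le5r_i .
\]
All decimal constants in Sec.~\ref{sec:framework} and Appendix~B are exact.

\section{Framework for Selecting the Lowest-Priority Task}
\label{sec:framework}

The following score bounds how far the interference of $\tau_i$ on $\tau_k$ stays below the share allowed to $\tau_i$, per unit of utilization. A negative score means that $\tau_i$ may exceed its share.

\begin{definition}
\label{def:score}
Let $\tau_k$ and $\tau_i$ be light tasks, possibly the same. Put
\[
x_{k,i}=T_i+C_i-T_k,\qquad m_k(x)=\min\{x,\,4.8r_k\},
\]
and
\begin{align*}
d_{k,i}=\min\Bigl\{&\,0.4x_{k,i}+\tfrac5{16}m_k(x_{k,i}),\\
&\,2.4C_i-x_{k,i}+\tfrac1{16}m_k(x_{k,i})\Bigr\}.
\end{align*}
If $C_i<7r_k$, the score is
\begin{equation}
\label{eq:score}
G(k,i)=9.5r_k-C_k-7r_i+\max\{0,d_{k,i}\}.
\end{equation}
If $C_i\ge7r_k$, it is
\begin{equation}
\label{eq:score-long}
G(k,i)=2.8C_i-14r_i.
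\end{equation}
For a set $\Gamma$ of light tasks, $\tau_k\in\Gamma$ \emph{passes in $\Gamma$} if
\begin{equation}
\label{eq:test}
\sum_{\tau_i\in\Gamma}U_i\,G(k,i)\ge0 .
\end{equation}
\end{definition}

\begin{example}
\label{ex:two}
Let $\Gamma$ consist of copies of $\tau_a=(5,12)$ and $\tau_b=(7,17)$, with total utilizations $w_a>0$ and $w_b>0$. Then $G(a,a)=1$, $G(a,b)=-2/5$, $G(b,a)=-3/7$, and $G(b,b)=53/35$. Each type has a negative score against the other, so neither passes for all $w_a,w_b$. However, $\tau_a$ passes if $5w_a\ge2w_b$, and $\tau_b$ passes if $53w_b\ge15w_a$. One of these always holds.
\end{example}

We first show that passing is sufficient for schedulability when the total utilization is small enough.

\begin{lemma}
\label{lem:test}
Let $M'$ be an integer with $1\le M'\le M$, let $\Gamma$ be a set of light tasks with total utilization at most $cM'$, and let $\tau_k\in\Gamma$. Suppose that the tasks with higher priority than $\tau_k$ are those of $\Gamma\setminus\{\tau_k\}$ and at most $M-M'$ others. If the tasks of $\Gamma\setminus\{\tau_k\}$ are schedulable and $\tau_k$ passes in $\Gamma$, then $\tau_k$ is schedulable.
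\end{lemma}

\begin{proof}
Suppose that $\tau_k$ misses a deadline. Shift time so that its first job to do so is released at $0$. We show that Eq.~\eqref{eq:test} fails. Write $e=4.8r_k$ and $m=m_k$. Step~1 chooses two analysis windows, Step~2 reduces the claim to one inequality per task, and Steps~3 to~5 prove that inequality.

\textbf{[Step 1: Two windows.]}
Call an instant \emph{busy} if at least $M'$ tasks of $\Gamma\setminus\{\tau_k\}$ execute. At any other instant, fewer than $M$ tasks with higher priority than $\tau_k$ execute, so every task of $\Gamma$ with a pending job executes. Hence the amount $I$ of busy time in $[0,T_k)$ satisfies
\begin{equation}
\label{eq:I}
I>S_k=7r_k .
\end{equation}

For $x\ge0$, let $b(x)$ be the amount of busy time in $[-x,0)$, and let $h(x)=b(x)/c-x$. This function is continuous, $h(0)=0$, and $h(x)\to-\infty$ as $x\to\infty$. Let $E_0$ maximize $h$ on $[0,\infty)$. Let $E_1$ maximize $h+m/4$ on $[E_0,\infty)$. Since $m$ is non-decreasing, $E_1$ also maximizes $h+m/4$ on $[0,\infty)$.

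We use the windows $[-E,T_k)$ for the two pairs
\[
(E,\lambda)=(E_0,0)\quad\text{and}\quad(E,\lambda)=(E_1,1/4).
\]
The symbol $\avg{\cdot}$ denotes their average with weights $3/4$ and $1/4$, respectively. In particular, $\avg{\lambda}=1/16$. Both pairs satisfy
\begin{equation}
\label{eq:opt}
h(x)-h(E)\le\lambda\bigl(m(E)-m(x)\bigr)\quad\text{for all }x\ge0 .
\end{equation}
Taking $x=0$, and then $x\ge E$, gives
\begin{align}
\avg{-h(E)}&\le e/16, \label{eq:penalty}\\
b(x)-b(E)&\le c\,(x-E)\quad\text{for }x\ge E. \label{eq:sparse}
\end{align}

\textbf{[Step 2: Accounting.]}
For $\tau_i\in\Gamma\setminus\{\tau_k\}$, let $V_i(E)$ be the execution of $\tau_i$ at busy instants of $[-E,T_k)$. Put $V_k(E)=0$, and define
\[
Z_i=\avg{\frac{V_i(E)}{U_i}-\frac{b(E)}{c}}.
\]
By the definition of a busy instant, $\sum_iV_i(E)\ge M'(I+b(E))$. Since $\sum_{\tau_i\in\Gamma}U_i\le cM'$, it follows that
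\begin{equation}
\label{eq:account}
\sum_{\tau_i\in\Gamma}U_i\,(I/c-Z_i)\le0 .
\end{equation}
It therefore suffices to prove
\begin{equation}
\label{eq:goal}
I/c-Z_i\ge G(k,i)
\end{equation}
for all $\tau_i\in\Gamma$, with strict inequality for $i=k$.

For $i=k$, the left-hand side exceeds $16.8r_k$. We have $x_{k,k}=C_k$ and $d_{k,k}\le C_k$, so $G(k,k)\le2.5r_k$, as required.

From now on, fix $i\ne k$. Let $J'$ be the last job of $\tau_i$ released before $T_k$, and let $J$ be the preceding job. We may assume that both exist, by adding jobs with zero execution time far in the past.

\textbf{[Step 3: A linear bound.]}
We claim the following.
\begin{quote}
$(*)$ If $\tau_i$ releases a job at time $t$, then its earlier jobs execute for at most $U_i\max\{0,t+E\}$ after time $-E$.
\end{quote}
These jobs finish by $t$, so we may assume that $t>-E$ and that one of them executes after $-E$. Let $t_1$ be the release time of the first that does. The jobs released in $[t_1,t)$ need at most $U_i(t-t_1)$ in total. This proves $(*)$ if $t_1\ge-E$. Otherwise, the job released at $t_1$ executes at every non-busy instant of $[t_1,-E)$. By Eq.~\eqref{eq:sparse}, it receives at least $(1-c)(-E-t_1)\ge U_i(-E-t_1)$ there. Subtracting this amount proves $(*)$.

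Let $J'$ be released at $t'$, and let $y_E\le C_i$ be its execution in $[-E,T_k)$. Then $\max\{0,t'+E\}\le T_k+E-y_E$. By $(*)$,
\[
V_i(E)\le U_i(T_k+E-y_E)+y_E\le U_i(T_k+E+S_i),
\]
where we used $(1-U_i)C_i=U_iS_i$. With Eq.~\eqref{eq:penalty}, this yields
\begin{equation}
\label{eq:linear}
Z_i\le T_k+S_i+e/16 .
\end{equation}

\textbf{[Step 4: The last two jobs.]}
Let $J$ be released at time $-x$, where $x$ may have either sign. Let $J'$ execute for $C_i-\delta$ before $T_k$, where $0\le\delta\le C_i$. Since $J'$ is released no earlier than $T_i-x$,
\begin{equation}
\label{eq:x}
x\ge T_i+C_i-\delta-T_k=x_{k,i}-\delta .
\end{equation}
For real $v$, define
\[
\ell(v)=\tfrac1{16}m(v)+\min\bigl\{1.4v+\tfrac14m(v),\ 2.4C_i\bigr\}.
\]
We will show that
\begin{equation}
\label{eq:twojobs}
Z_i\le2T_i-\delta/c+e/16-\ell(x).
\end{equation}
Note that $J'$ contributes at most $(C_i-\delta)/U_i\le T_i-\delta/c$ to $V_i(E)/U_i$.

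If $x\le0$, applying $(*)$ to the release of $J$ gives
\[
V_i(E)/U_i\le E-x+2T_i-\delta/c .
\]
Eq.~\eqref{eq:twojobs} follows from Eq.~\eqref{eq:penalty} and $\ell(x)=1.7125x\le x$.

Now let $x>0$, and put $x_E=\min\{x,E\}$. Let $z_E$ and $z'_E$ be the execution of $J$ and $J'$ at busy instants of $[-E,T_k)$. By $(*)$, the jobs before $J$ contribute at most $U_i(E-x_E)$ to $V_i(E)$. By Eq.~\eqref{eq:opt},
\begin{align*}
E-x_E-\frac{b(E)-b(x_E)}c&=h(x_E)-h(E)\\
&\le\lambda\bigl(e-m(x)\bigr),
\end{align*}
which also holds when $x_E=E$. Averaging gives
\begin{equation}
\label{eq:split}
Z_i\le\frac{e-m(x)}{16}+\avg{\frac{z_E+z'_E}{U_i}-\frac{b(x_E)}c}.
\end{equation}
It remains to bound $R=\avg{z_E/U_i-b(x_E)/c}$.

\emph{Case 1: $J$ finishes by time $0$.} Then $z_E\le\min\{C_i,b(x_E)\}$. Since $U_i\le c$,
\[
R\le C_i(1/U_i-1/c)=T_i-2.4C_i .
\]

\emph{Case 2: $J$ is unfinished at time $0$.} Then $J$ executes at every non-busy instant of $[-x,0)$, so $z_E\le C_i-(x-b(x))$. Hence
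\[
R\le T_i-2.4x+\avg{b(x)-b(x_E)}/c .
\]
Put $\xi_0=\min\{x,E_0\}$ and $\xi=\min\{x,E_1\}$. The last term equals
\[
\frac34\cdot\frac{b(\xi)-b(\xi_0)}c+\frac{b(x)-b(\xi)}c .
\]
We have
\begin{align*}
(b(\xi)-b(\xi_0))/c&\le\xi,\\
(b(x)-b(\xi))/c&\le x-\xi-\tfrac14\bigl(m(x)-m(\xi)\bigr).
\end{align*}
The first inequality is trivial if $x\le E_0$, and otherwise follows from Eq.~\eqref{eq:sparse} for $E_0$. The second is trivial if $x\le E_1$, and otherwise is Eq.~\eqref{eq:opt} for $E_1$. Since $m(\xi)\le\xi$, the last term is at most $x-m(x)/4$. Thus
\[
R\le T_i-1.4x-m(x)/4 .
\]

In both cases, Eq.~\eqref{eq:split} gives Eq.~\eqref{eq:twojobs}.

The function $\ell$ is continuous and non-decreasing, with slope at most $1.7125<1/c$. By Eq.~\eqref{eq:x},
\[
\ell(x)+\delta/c\ge\ell(x_{k,i})=x_{k,i}+d_{k,i}.
\]
Also, $2T_i-x_{k,i}=T_k+S_i$. Combining Eqs.~\eqref{eq:linear} and~\eqref{eq:twojobs}, we obtain
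\[
Z_i\le T_k+S_i+0.3r_k-\max\{0,d_{k,i}\}.
\]
Since $I/c>16.8r_k$, this proves Eq.~\eqref{eq:goal} when $C_i<7r_k$.

\textbf{[Step 5: Long jobs.]}
Suppose that $C_i\ge7r_k$. Then $T_i\ge16.8r_k$ and $T_k\le12r_k$. Eq.~\eqref{eq:x} gives $x\ge T_i-T_k\ge e$, so Eq.~\eqref{eq:split} applies and its first term is zero. The jobs $J$ and $J'$ do not execute simultaneously, and neither executes before $-x$. Hence
\[
z_E+z'_E\le\min\{2C_i,\ I+b(x_E)\}.
\]
Eq.~\eqref{eq:split} now yields
\[
I/c-Z_i\ge-2C_i(1/U_i-1/c)=2.8C_i-14r_i ,
\]
which is Eq.~\eqref{eq:goal} in the remaining case.
\end{proof}

As Example~\ref{ex:two} shows, two tasks can both have negative scores against each other. The next lemma shows that such losses are compensated by pairs of tasks with similar slack. Define
\[
f(z)=\begin{cases}
5,&35<z\le49,\\
-7,&25<z\le35,\\
0,&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:pair}
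Any two light tasks $\tau_k$ and $\tau_i$, possibly the same, satisfy
\begin{multline}
\label{eq:pair}
r_kG(k,i)+r_iG(i,k)\\
\ge\frac1{14700}\int_0^\infty f(z/r_k)\,f(z/r_i)\,z\,dz .
\end{multline}
\end{lemma}

The proof reduces to a few quadratic inequalities in one variable and is given in full in Appendix~B.

\begin{lemma}
\label{lem:exists}
In every non-empty set $\Gamma$ of light tasks, some task passes.
\end{lemma}

\begin{proof}
Weight the left-hand side of Eq.~\eqref{eq:test} by $U_kr_k>0$ and sum over $\tau_k\in\Gamma$. By symmetrizing and applying Lemma~\ref{lem:pair},
\begin{align*}
&\sum_kU_kr_k\sum_iU_iG(k,i)\\
&\quad=\frac12\sum_{k,i}U_kU_i\bigl(r_kG(k,i)+r_iG(i,k)\bigr)\\
&\quad\ge\frac1{29400}\int_0^\infty\Bigl(\sum_iU_if(z/r_i)\Bigr)^2z\,dz\ \ge\ 0 .
\end{align*}
Hence $\sum_iU_iG(k,i)\ge0$ for at least one $k$.
\end{proof}

\noindent\textbf{Remarks on the framework:}
The window $E_0$ is an extension in the style of \cite{Bak03}. The window $E_1$ also includes some periods that are less than $c$-busy. Using it costs $e/16$ in Eq.~\eqref{eq:linear}, but saves up to $e/4$ on a carry-in job in Case~2 of Step~4. This saving gives two identical tasks of utilization $c$ a positive score. Lemma~\ref{lem:pair} then spreads that gain over the unfavorable slack ratios. The function $f$ is needed only in the proof. A user of the test evaluates only Eq.~\eqref{eq:test}.

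\section{Application for Priority Assignment}
\label{sec:assignment}

\subsection{The Utilization Bound $5/12$}

The priority assignment is as follows.
\begin{enumerate}
\item Give the heavy tasks the highest priorities, in any order. Let $\Gamma$ be the set of light tasks.
\item While $\Gamma\ne\emptyset$, choose a task that passes in $\Gamma$, give it the lowest unused priority, and remove it from $\Gamma$.
\end{enumerate}
The assignment does not use the value of $M$.

\begin{theorem}
\label{thm:lower}
For every $M\ge1$, every implicit-deadline sporadic task system with
\[
\sum_iU_i\le\frac5{12}M
\]
is schedulable on $M$ identical processors under the above global fixed-priority order. The order can be computed with $O(n^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exists}, the second step always finds a task. The scores and the $n$ or fewer sums in Eq.~\eqref{eq:test} take $O(n^2)$ operations to compute. After each removal, the sums can be updated with $O(n)$ operations.

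Let $H$ be the number of heavy tasks. Each has utilization greater than $c$, so $H\le M-1$. A heavy task therefore executes whenever it has a pending job, and is schedulable. Put $M'=M-H$. The light tasks have total utilization at most $cM'$.

Consider the light tasks from the highest priority to the lowest. When $\tau_k$ was chosen, $\Gamma$ consisted of $\tau_k$ and exactly the light tasks that end up above it. These are schedulable by induction, and $\tau_k$ passed in $\Gamma$. By Lemma~\ref{lem:test}, $\tau_k$ is schedulable.
\end{proof}

\begin{corollary}
For implicit-deadline sporadic tasks, the above assignment has speed-up factor $2.4$.
\end{corollary}

\begin{proof}
A feasible system has utilization at most $M$. At speed $2.4$, its utilization is at most $5M/12$.
\end{proof}

\subsection{Comparison with Pairwise Rules}

Call a priority rule \emph{pairwise} if the relative priority of two tasks with different parameters depends only on those parameters and on $M$. This includes every rule that sorts tasks by a function of $(C_i,T_i,M)$ and breaks ties by the parameters. The following argument is a form of the $\sqrt2-1$ limit of Andersson and Jonsson \cite{AJ03}.

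\begin{corollary}
\label{cor:pairwise}
For $M\ge169$, the utilization bound of every pairwise rule is smaller than $5M/12$, and hence smaller than $U^*(M)$.
\end{corollary}

\begin{proof}
Let $\sqrt2-1<u<1$, and consider $\tau_a=(u,1)$ and $\tau_b=(\sqrt2u,\sqrt2)$. Note that $u+\sqrt2u>1$.

If the rule prefers $\tau_b$, release $M$ copies of $\tau_b$ and one copy of $\tau_a$ at time $0$. Then $\tau_a$ cannot start before $\sqrt2u$ and misses its deadline.

If the rule prefers $\tau_a$, release $M$ copies of $\tau_a$ at times $0$ and $1$, and one copy of $\tau_b$ at time $0$. Before its deadline, $\tau_b$ executes only in $[u,1)$, which is shorter than $\sqrt2u$.

Both systems have utilization $(M+1)u$. So the bound of the rule is at most $(\sqrt2-1)(M+1)$, which is below $5M/12$ for $M\ge169$.
\end{proof}

\section{Limits of Global Fixed-Priority Scheduling}
\label{sec:limit}

We now show that no priority assignment reaches $50\%$ on large platforms. Let $N=\lceil M/4\rceil$, and consider the system in Table~\ref{tab:tasks}.

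\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Number of tasks & $C_i$ & $T_i$\\
\hline
$\mathsf A$ & $3N+1$ & $97.01$ & $205$\\
$\mathsf B$ & $N+1$ & $108.01$ & $240$\\
$\mathsf L$ & $12N$ & $1$ & $100$\\
\hline
\end{tabular}
\caption{A system with no schedulable priority order.}
\label{tab:tasks}
\end{table}

There are about $M$ tasks of types $\mathsf A$ and $\mathsf B$. Compared with tasks of utilization $1/2$, they save about $0.08N$ and $0.05N$ in utilization, respectively. The tasks of type $\mathsf L$ cost $0.12N$, which is more than either saving but less than their sum. The construction works because the same $\mathsf L$ tasks can be released in one pattern against type $\mathsf A$ and in another against type $\mathsf B$.

\begin{theorem}
\label{thm:upper}
For every $M\ge1$, the implicit-deadline sporadic system in Table~\ref{tab:tasks} is unschedulable on $M$ identical processors under every global fixed-priority order. Its utilization is less than
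\[
1.99\lceil M/4\rceil+0.93\ <\ 0.4975M+2.5 .
\]
In particular, $U^*(M)<M/2$ for $M=400$ and for all $M\ge1000$.
\end{theorem}

\begin{proof}
The utilization is
\[
N\Bigl(\tfrac{3\cdot97.01}{205}+\tfrac{108.01}{240}+\tfrac{12}{100}\Bigr)+\tfrac{97.01}{205}+\tfrac{108.01}{240},
\]
which is less than $1.99N+0.93$. For $M=400$, the latter is $199.93$. The other numerical claims follow from $N\le(M+3)/4$.

Fix any priority order, and let $\tau$ be its lowest-priority task. Select $3N$ tasks of type $\mathsf A$ and $N$ tasks of type $\mathsf B$, all different from $\tau$. Split the tasks of type $\mathsf L$ into groups $\mathsf L_0,\dots,\mathsf L_{11}$ of size $N$. Only the jobs listed below are released, and each needs its full execution time.

Under any order, a job of $\tau_i$ released at $t$ is pending throughout $[t,t+C_i)$. Call an instant \emph{covered} if it lies in such intervals for at least $4N$ different tasks other than $\tau$. Since $4N\ge M$, task $\tau$ cannot execute at a covered instant.

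\textbf{Case 1: $\tau$ has type $\mathsf A$.}
Release the selected $\mathsf B$ tasks at $0$ and the selected $\mathsf A$ tasks at $4$. Release group $\mathsf L_j$ at
\[
\lfloor j/3\rfloor,\qquad101+\lfloor j/3\rfloor,\qquad202+\lfloor j/4\rfloor .
\]
These times are at least $100$ apart, because $\lfloor j/3\rfloor-\lfloor j/4\rfloor\le1$ for $0\le j\le11$. The following intervals are covered:
\begin{center}
\begin{tabular}{ll}
$[0,4)$ & by $\mathsf B$ and three $\mathsf L$ groups at a time,\\
$[4,101)$ & by $\mathsf B$ and $\mathsf A$,\\
$[101,105)$ & by $\mathsf B$ and three $\mathsf L$ groups at a time,\\
$[202,205)$ & by four $\mathsf L$ groups at a time.
\end{tabular}
\end{center}
A job of $\tau$ released at $0$ receives at most $97<97.01$ before its deadline $205$.

\textbf{Case 2: $\tau$ has type $\mathsf L$.}
Name the groups so that $\tau\in\mathsf L_0$. Release the selected tasks and $\mathsf L_1,\dots,\mathsf L_{11}$ as in Case~1. The interval $[1,101)$ is still covered. A job of $\tau$ released at $1$ receives no execution before its deadline.

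\textbf{Case 3: $\tau$ has type $\mathsf B$.}
Release the selected $\mathsf A$ tasks at $-31$ and $174$, the selected $\mathsf B$ tasks at $-54$ and $186$, and group $\mathsf L_j$ at $54+j$ and $174+j$. The separations are $205$, $240$, and $120$, so these releases are legal. The following intervals are covered:
\begin{center}
\begin{tabular}{ll}
$[0,54)$ & by $\mathsf A$ and $\mathsf B$,\\
$[54,66)$ & by $\mathsf A$ and one $\mathsf L$ group at a time,\\
$[174,186)$ & by $\mathsf A$ and one $\mathsf L$ group at a time,\\
$[186,240)$ & by $\mathsf A$ and $\mathsf B$.
\end{tabular}
\end{center}
A job of $\tau$ released at $0$ receives at most $108<108.01$ before its deadline $240$.

In each case, $\tau$ misses a deadline.
\end{proof}

Andersson and Jonsson \cite{AJ03} proved that every implicit-deadline periodic system with utilization below $M/2$ can be partitioned so that RM meets all deadlines on each processor. By the critical-instant theorem \cite{LL73}, this also holds for sporadic releases. Theorem~\ref{thm:upper} therefore separates the utilization bounds of global and partitioned fixed-priority scheduling for all $M\ge1000$, by an amount that grows linearly with $M$.

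\begin{corollary}
No global fixed-priority algorithm for implicit-deadline sporadic tasks has a speed-up factor of $2.01$ or less, even with an optimal priority assignment.
\end{corollary}

\begin{proof}
Take $N=20000$ and $M=4N$, and multiply the execution times in Table~\ref{tab:tasks} by $2.01$. Each utilization is then below $1$, and the total is below $2.01(1.99N+0.93)<M$. The system is thus feasible at speed $1$. At any speed up to $2.01$, its jobs take at least as long as in Table~\ref{tab:tasks}, so the proof of Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Conclusion}

For implicit-deadline sporadic tasks, we have shown that
\[
\tfrac5{12}M\ \le\ U^*(M)\ \le\ 0.4975M+2.5 .
\]
On large platforms, the best global fixed-priority assignment has a larger utilization bound than every pairwise rule, and a smaller one than partitioning. We do not claim that either constant is tight. The exact asymptotic value remains open. Our construction also does not decide whether $M/2$ is attainable for small $M$, or for strictly periodic tasks.

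The selection argument in Lemma~\ref{lem:exists} needs only a test that is linear in the utilizations and independent of the order of the higher-priority tasks, together with an inequality for pairs. It may therefore be useful for other models studied with \ktwou{}, such as self-suspending and DAG tasks.

\section*{Appendix A: The Slack-Monotonic Conjecture}

The policy SM-US$(\sqrt2-1)$ gives the highest priorities to tasks with utilization above $\sqrt2-1$. Among the other tasks, smaller slack means higher priority. Its conjectured utilization bound is $(\sqrt2-1)M$ \cite{And10}.

\begin{theorem}
For every $M\ge64$, SM-US$(\sqrt2-1)$ fails on an implicit-deadline system with utilization below $(\sqrt2-1)M$.
\end{theorem}

\begin{proof}
Take $M$ copies of $(9,65)$, $M$ copies of $(21,78)$, and one task $(41,99)$. All utilizations are below $\sqrt2-1$. The slacks are $56$, $57$, and $58$, so the priorities follow the listed order.

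Release all tasks periodically from time $0$. The first two types occupy every processor during $[0,30)$, $[65,74)$, and $[78,99)$. The last task receives only $39<41$ before its deadline. The total utilization is $\frac{53}{130}M+\frac{41}{99}$, which is below $(\sqrt2-1)M$ for $M\ge64$.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:pair}}

Both sides of Eq.~\eqref{eq:pair} are symmetric in the two tasks and homogeneous of degree two under a change of time unit. We may therefore assume that
\[
r_k=1,\quad r_i=s\in(0,1],\quad C_k=p\le5,\quad C_i=q\le5s .
\]
Let $P=G(k,i)+sG(i,k)$ be the left-hand side.

\textbf{[Step 1: The right-hand side.]}
Let $Q(s)$ be the right-hand side. For $5/7\le s\le1$, integrating over $(35,49s]$, $(35s,35]$, and $(25,35s]$ gives
\begin{align*}
29400\,Q(s)={}&25(2401s^2-1225)-35\cdot1225(1-s^2)\\
&+49(1225s^2-625).
\end{align*}
For $25/49\le s\le5/7$, only $(25,49s]$ contributes. For smaller $s$, the supports are disjoint. Hence
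\[
Q(s)=\begin{cases}
(133s^2-85)/24,&5/7\le s\le1,\\
(625-2401s^2)/840,&25/49\le s\le5/7,\\
0,&s\le25/49.
\end{cases}
\]
On $[5/7,1]$, $Q$ is convex, with $Q(5/7)<0$ and $Q(1)=2$. Elsewhere it is non-positive. Thus
\begin{equation}
\label{eq:chord}
Q(s)\le\max\{0,7s-5\}\le2 .
\end{equation}

We also need the function
\[
K(s)=\begin{cases}
4.5-19s+16.8s^2,&5/7\le s\le1,\\
9.5-28s+19.6s^2,&0<s\le5/7,
\end{cases}
\]
and the inequality
\begin{equation}
\label{eq:KQ}
K(s)\ge Q(s)\quad\text{for }0<s\le1 .
\end{equation}
On $[5/7,1]$,
\[
24(K-Q)=270.2s^2-456s+193,
\]
with discriminant $207936-208594.4<0$. On $[25/49,5/7]$,
\[
168(K-Q)=3773s^2-4704s+1471,
\]
with discriminant $22127616-22200332<0$. Finally, $K$ is decreasing on $(0,5/7]$, so $K(s)\ge K(25/49)\ge0$ for $s\le25/49$. This proves Eq.~\eqref{eq:KQ}.

\textbf{[Step 2: Long jobs and small ratios.]}
Since $q<7$, the score $G(k,i)$ is always given by Eq.~\eqref{eq:score}.

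Suppose that $p\ge7s$, which implies $s\le5/7$. Then $G(i,k)=2.8p-14$, and
\[
P\ge9.5-21s+(2.8s-1)p .
\]
If $s\ge5/14$, using $p\ge7s$ gives $P\ge K(s)$. If $s<5/14$, using $p\le5$ gives $P\ge4.5-7s>0=Q(s)$.

From now on, $p<7s$, so $p\le\bar p:=\min\{5,7s\}$. Write $d=d_{k,i}$ and $d'=d_{i,k}$. Then
\begin{align*}
P&=P_0+\max\{0,d\}+s\max\{0,d'\},\\
P_0&=9.5(1+s^2)-14s-p-sq .
\end{align*}
If $s\le1/2$, then
\[
P\ge P_0\ge9.5-21s+4.5s^2>0=Q(s).
\]

\textbf{[Step 3: The remaining ratios.]}
Let $s>1/2$, and put
\begin{align*}
x&=x_{k,i}=7s+2q-7-p,\\
x'&=x_{i,k}=7+2p-7s-q,
\end{align*}
so that $x+x'=p+q$. By Definition~\ref{def:score}, $d$ is the smallest of
\begin{gather*}
d_1=0.7125x,\qquad d_2=0.4x+1.5,\\
d_3=2.4q-x+\tfrac1{16}\min\{x,4.8\},
\end{gather*}
and $d'$ is the smallest of
\begin{gather*}
d'_1=0.7125x',\qquad d'_2=0.4x'+1.5s,\\
d'_3=2.4p-x'+\tfrac1{16}\min\{x',4.8s\}.
\end{gather*}
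For either sign of $x$ and $x'$, we have $\max\{0,d_1\}\ge0.7sx$ and $\max\{0,d'_1\}\ge0.7x'$. The following six cases cover all possibilities.

\textbf{Case 1: $d'=d'_3$.} Here
\begin{align*}
P\ge P_0+sd'_3={}&9.5-21s+16.5s^2-(1-0.4s)p\\
&+\tfrac s{16}\min\{x',4.8s\}.
\end{align*}
As a function of $p$, the right-hand side has slope at most $-1+0.4s+s/8<0$. It is therefore at least its value at $p=\bar p$. At that point, $x'\ge7+2\bar p-12s\ge4.8s$. Thus
\[
P\ge9.5-21s+16.8s^2-(1-0.4s)\bar p=K(s).
\]

\textbf{Case 2: $d=d_3$.} We have $x\ge0$, since $x<0$ would give $d_1<0<d_3$. Hence
\begin{align*}
P&\ge P_0+2.4q-x\\
&=16.5-21s+9.5s^2-(s-0.4)q\\
&\ge16.5-19s+4.5s^2\\
&=2+(1-s)(14.5-4.5s)\ge2 .
\end{align*}

\textbf{Case 3: $d=d_1$ and $d'=d'_1$.} Here
\begin{align*}
P&\ge P_0+0.7s(p+q)\\
&=9.5(1+s^2)-14s-(1-0.7s)p-0.3sq\\
&\ge4.5-10.5s+8s^2 .
\end{align*}
This polynomial is positive, as its discriminant is negative. It also equals $7s-5+(1-s)(9.5-8s)$. So $P\ge\max\{0,7s-5\}$.

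\textbf{Case 4: $d=d_2$ and $d'=d'_2$.} From $d_2\le d_1$ we get $x\ge4.8$, so $x\ge sx$. Hence
\begin{align*}
P&\ge P_0+0.4s(p+q)+1.5(1+s^2)\\
&=11(1+s^2)-14s-(1-0.4s)p-0.6sq\\
&\ge6-12s+8s^2 .
\end{align*}
This equals the polynomial in Case~3 plus $1.5(1-s)$, so again $P\ge\max\{0,7s-5\}$.

\textbf{Case 5: $d=d_2$ and $d'=d'_1$.} Here
\begin{align*}
P&\ge P_0+0.4x+1.5+0.7sx'\\
&=8.2-6.3s+4.6s^2-1.4(1-s)p-(1.7s-0.8)q\\
&\ge1.2+4.7s-3.9s^2\\
&=2+(1-s)(3.9s-0.8)\ge2 .
\end{align*}

\textbf{Case 6: $d=d_1$ and $d'=d'_2$.} The terms in $q$ cancel in
\begin{align*}
P&\ge P_0+0.7sx+s(0.4x'+1.5s)\\
&=9.5-16.1s+13.1s^2-(1-0.1s)p .
\end{align*}
If $s\le5/7$, using $p\le7s$ gives
\[
P\ge K(s)+s(4.9-5.8s)\ge K(s).
\]
If $s\ge5/7$, using $p\le5$ gives
\begin{align*}
P&\ge4.5-15.6s+13.1s^2\\
&=Q(s)+(1-s)(193-181.4s)/24\ge Q(s).
\end{align*}

Together with Eqs.~\eqref{eq:chord} and~\eqref{eq:KQ}, every case gives $P\ge Q(s)$. \qed

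\end{document}
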